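# Lower bounds for three-dimensional assignment problems with Manhattan distances

Claude

*Autonomous unpublished manuscript*

**Abstract:** Three sets of $n$ points in a metric space are to be partitioned, at least total cost, into $n$ triangles that meet all three sets. A triangle costs either its perimeter (problem $T\Delta$) or the total length of its two shortest sides (problem $S\Delta$). Crama and Spieksma (1992) gave a heuristic with worst-case ratio $\frac43$ for both problems. We prove that, unless the Exponential Time Hypothesis fails, no polynomial-time algorithm achieves a smaller constant ratio for either problem. This holds even when the points are 0–1 vectors, not necessarily distinct, with $O(\log n)$ coordinates, and the distance is the Manhattan distance. Without any complexity assumption, we also show that the worst-case ratio between the optimum and the linear programming bound is exactly $\frac43$ for Manhattan distances in unrestricted dimension.

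**Keywords:** Three-dimensional assignment; Manhattan distance; inapproximability; Lagrangean relaxation

## 1. Introduction

Let $I,J,K$ be three sets of $n$ points, which we call classes $1,2,3$, and let $d$ be a distance on their union. Different points may be at distance zero. A *triangle* is a triple $\tau=(p_1,p_2,p_3)\in I\times J\times K$. A *feasible solution* is a set $A$ of $n$ pairwise disjoint triangles. Put

$$t(\tau)=d(p_1,p_2)+d(p_1,p_3)+d(p_2,p_3),\qquad s(\tau)=t(\tau)-\max_{c,c'}d(p_c,p_{c'}). \tag{1}$$

Problem $T\Delta$ asks for a feasible solution minimizing $t(A)=\sum_{\tau\in A}t(\tau)$, and $S\Delta$ for one minimizing $s(A)$. By the triangle inequalities,

$$\max_{c,c'}d(p_c,p_{c'})\le \tfrac12t(\tau)\le s(\tau). \tag{2}$$

Both problems were studied by Crama and Spieksma (1992), in connection with the assembly of printed circuit boards. These authors proved NP-hardness, and gave a heuristic $H$ whose solutions cost at most $\frac43$ times the optimum. They tested $H$ against the Lagrangean bound of Frieze and Yadegar (1981), with Euclidean and Manhattan distances among others, and found it much better than its guarantee.

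The heuristic was extended to more classes by Bandelt et al. (1994). Problem $T\Delta$ is NP-hard in the Euclidean plane (Spieksma and Woeginger, 1996), and in every normed plane (Ćustić et al., 2015). Applied to the instances of Petrank (1994), the reduction of Crama and Spieksma excludes ratios very close to 1. We know of no published lower bound near $\frac43$, even for arbitrary distances. For the traveling salesman and Steiner tree problems, Trevisan (2000) showed that ratios close to 1 remain out of reach on 0–1 vectors.

One might hope that a better heuristic exists at least for a distance as structured as the Manhattan distance. We show that it does not, assuming the *Exponential Time Hypothesis* (ETH) of Impagliazzo and Paturi (2001). This hypothesis states that, for some $\alpha>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\alpha m})$.

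Our instances are built over a honeycomb, and contain the same constraint satisfaction problem at many different scales. A solution that beats the ratio $\frac43$ has to transport points in two independent directions at all of these scales. This prevents it from concentrating on few labels. If the constraints are far from satisfiable, the solution must then spread over more combinations of labels than it has triangles of substantial cost.

Several ingredients come from other fields. The constant $\frac43$ enters as the projection constant of the hexagonal plane (Grünbaum, 1960). The use of edge sets modulo 2 as coordinates is taken from Arzhantseva et al. (2012), and the Euclidean summation over scales from Assouad (1983). That divergence-free fields of full rank cannot concentrate is a principle due to De Philippis and Rindler (2016). We prove the discrete version that we need by a martingale argument, in the spirit of Ayoush et al. (2021) and of the selection of scales in Cheeger et al. (2011).

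Section 2 describes the instances. Section 3 proves that, under ETH, the ratio $\frac43$ cannot be improved for Manhattan distances in dimension $O(\log n)$. Section 4 uses the same instances to determine the worst case of the Lagrangean bound.

## 2. Construction of the instances

An instance $\Gamma$ of the *binary constraint satisfaction problem* has variables $1,\dots,k$, a finite set $\Sigma$ of labels and, for every two distinct variables, a set of allowed pairs of labels. Its value $\mathrm{val}(\Gamma)$ is the largest fraction of these $\binom k2$ constraints that one labeling satisfies. We rely on the following case of the main theorem of Dinur and Manurangsi (2018).

**Theorem 1** (Dinur and Manurangsi). *Under ETH, no algorithm running in time polynomial in $k$ and $|\Sigma|$ distinguishes $\mathrm{val}(\Gamma)=1$ from $\mathrm{val}(\Gamma)<2^{(\log k)^{3/4}}/k$.*

Instances with bounded $k$ can be solved by enumeration. So, for every constant $k_0$, it remains hard to distinguish $\mathrm{val}(\Gamma)=1$ from $\mathrm{val}(\Gamma)\le k^{-1/2}$ when $k\ge k_0$. From now on $k$ is large.

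We first replace the constraints by five linear conditions. By Alon (2021), one can construct in polynomial time a 4-regular graph on $\{1,\dots,k\}$ whose nontrivial eigenvalues are at most $3.6$ in absolute value. At least $|U|/5$ edges then leave any set $U$ of at most $k/2$ vertices. Write the adjacency matrix as the sum of the matrices of four permutations $\omega_1,\dots,\omega_4$. For a real function $f$ with mean $\bar f$, integration over the level sets on either side of a median gives

$$\|f-\bar f\|_1\le5\sum_{j=1}^4\|f-f\circ\omega_j\|_1. \tag{3}$$

A *state* is a quadruple $v=(u,a,u',a')$ such that either $u\ne u'$ and $(a,a')$ is allowed for $(u,u')$, or $(u,a)=(u',a')$. Let $V$ be the set of states, and define

$$\begin{aligned}\pi_j(v)&=(u,a,\omega_j(u')),&\pi'_j(v)&=(u,a,u')\qquad(j=1,\dots,4),\\ \pi_5(v)&=(u',a',u,a),&\pi'_5(v)&=v.\end{aligned}$$

A set $S\subseteq V$ is *closed* if, for each $j$, there is a permutation $\beta_j$ of $S$ with $\pi_j'(\beta_j(v))=\pi_j(v)$ for all $v\in S$. A labeling that satisfies all constraints yields a closed set of size $k^2$: take the state that it determines for each pair $(u,u')$.

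For a weighting $\mu:V\to\mathbb R_+$, let $\pi_j\mu$ and $\pi'_j\mu$ be its images, so that $\pi_j\mu(z)=\mu(\pi_j^{-1}(z))$. The *imbalance* of $\mu$ is

$$\mathrm{imb}(\mu)=\sum_{j=1}^5\|\pi_j\mu-\pi'_j\mu\|_1.$$

If the value of $\Gamma$ is small, a nearly balanced weighting needs many more than $k^2$ states.

**Lemma 1.** *If $\mathrm{val}(\Gamma)\le k^{-1/2}$, then every weighting $\mu$ and every $Y\subseteq V$ with $|Y|\le k^{41/20}$ satisfy*

$$\mu(Y)\le6k^{-1/20}\mu(V)+27\,\mathrm{imb}(\mu).$$

**Proof.** Assume $\mu(V)=1$, put $\iota=\mathrm{imb}(\mu)$, and let a dot denote summation over an entry. From (3),

$$\sum_{u,a,u'}\big|\mu(u,a,u',\cdot)-\mu(u,a,\cdot,\cdot)/k\big|\le5\iota. \tag{4}$$

Write $\mu_u=\mu(u,\cdot,\cdot,\cdot)$. By (4), the matrix $\mu(u,\cdot,u',\cdot)$ is within $5\iota$ of the matrix $\mu_u/k$ in the norm $\|\cdot\|_1$. It is also within $\iota$ of its own transpose. Hence $\sum_{u,u'}|\mu_u-\mu_{u'}|/k\le11\iota$. This gives $\sum_u|\mu_u-1/k|\le11\iota$, and so

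$$\sum_{u,u'}\big|\mu(u,\cdot,u',\cdot)-k^{-2}\big|\le16\iota. \tag{5}$$

Define lists $\Sigma_u=\{a:\mu(u,a,\cdot,\cdot)\ge k^{-11/10}\}$. By (4), the states of $Y$ with $a\notin\Sigma_u$ weigh at most $|Y|k^{-21/10}+5\iota\le k^{-1/20}+5\iota$. The same argument applied to $\pi_5(Y)$ shows that those with $a'\notin\Sigma_{u'}$ weigh at most $k^{-1/20}+6\iota$.

It remains to count the pairs $(u,u')$ that admit a state with both labels in the lists. At most $k^{9/10}$ lists have more than $k^{1/5}$ labels, and they account for at most $2k^{19/10}$ pairs. There are $k$ pairs with $u=u'$. A labeling drawn at random from the lists satisfies each remaining pair with probability at least $k^{-2/5}$, so there are at most $k^{2/5}k^{-1/2}k^2=k^{19/10}$ of these. By (5), the states with both labels in the lists weigh at most $4k^{-1/10}+16\iota$. Adding the three bounds proves the lemma. □

We now construct an instance $\mathcal T(\Gamma)$. It depends on integer constants $R\ge2$, $L$ and $N$, to be fixed in Section 3, where $L$ is a fourth power.

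*The honeycomb.* The vertices of the graph $G$ are the vectors $x\in\mathbb Z_+^3$ with coordinate sum $N-1$ (*centers*) or $N$ (*corners*). Each center $x$ is adjacent to the three corners $x+e_c$, where $e_c$ is the $c$th unit vector. Thus $G$ is connected and has $\frac32N(N+1)$ edges. The $3N$ corners having a zero coordinate are *boundary corners*.

Fix a vertex $x^\circ$. Let $\mathcal H(x)$ be the family of edge sets whose odd-degree vertices form the symmetric difference $\{x^\circ\}\triangle\{x\}$. Adding an edge $xx'$ modulo 2 maps $\mathcal H(x)$ bijectively onto $\mathcal H(x')$, so all these families have the same size $\kappa$. If $h\in\mathcal H(x)$ and $h'\in\mathcal H(x')$, then $h\triangle h'$ contains a path from $x$ to $x'$. In particular,

$$|h\triangle h'|\ge\|x-x'\|_1. \tag{6}$$

*The points.* A *location* is a tuple $p=(x,h,v_1,\dots,v_L)$, where $x$ is a vertex, $h\in\mathcal H(x)$, and $v_1,\dots,v_L\in V$. Its *position* is $(x_1,x_2)\in\mathbb R^2$. At every location we place two *ordinary* points of each class.

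Fix a state $v^\circ$. For every boundary corner $x$, every $h\in\mathcal H(x)$ and every $c$ with $x_c\ge1$, we also place $k^{2L}$ *extra* points of class $c$ at $(x,h,v^\circ,\dots,v^\circ)$. The three classes have equal sizes, by symmetry. Put

$$W=\kappa k^{2L},\qquad\Phi=2N(N+1)W.$$

There are at most $6NW$ extra points. We use the same symbol for a point and its location.

*The readings.* For $j=1,\dots,5$, let $O_j$ be the open rectangle $(\frac{2j-1}{11},\frac{2j}{11})\times(\frac13,\frac23)$. Its *slit* is the closed horizontal segment that crosses it at height $\frac12$. Let $O_0$ be the open unit square with the five slits removed. All six sets are open and connected.

Put $\rho_\ell=LR^{L+1-\ell}$ for $\ell=0,\dots,L+1$. For each *level* $\ell=1,\dots,L$, divide the plane into half-open *tiles* of side $\rho_\ell$, starting at the origin. Draw a scaled copy of each $O_j$ in every tile. Let $b_{\ell j}$ be the distance, in the maximum norm, to the complement of the union of these copies of $O_j$. We evaluate $b_{\ell j}$ at a location through its position.

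A location $p$ has six *readings* at level $\ell$. The first is $r_{\ell0}(p)=v_\ell$. For $j\ge1$, we let $r_{\ell j}(p)=\pi_j(v_\ell)$ if the position of $p$ is on or below the middle line of its tile, and $r_{\ell j}(p)=\pi'_j(v_\ell)$ otherwise.

Let $Z$ be the set of triples $(\ell,j,z)$ in which $z$ is a possible value of $r_{\ell j}$; then $|Z|\le11L|V|$. Define $y(p)\in\mathbb R^Z$ by

$$y_{\ell jz}(p)=\begin{cases}b_{\ell j}(p)&\text{if }r_{\ell j}(p)=z,\\0&\text{otherwise.}\end{cases}$$

This vector has at most $2L$ nonzero entries, all in $[0,\rho_1]$.

*The distance.* Let $D=\lceil128L^2\ln(2|Z|)\rceil$. Choose vectors $\sigma_\zeta\in\{-1,1\}^D$, one for each $\zeta\in Z$, whose pairwise inner products are at most $D/(8L)$ in absolute value. By Hoeffding's inequality, each chosen vector excludes at most a fraction $1/|Z|$ of the candidates. So a greedy choice succeeds, in time polynomial in $|Z|$.

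Put $\|y\|_*=\frac1D\|\sum_\zeta y_\zeta\sigma_\zeta\|_1$. If $y$ has at most $4L$ nonzero entries, then

$$\tfrac12\|y\|_\infty\le\|y\|_*\le2\|y\|_2. \tag{7}$$

(For the first inequality, take the inner product with the vector $\sigma_\zeta$ of a largest entry. For the second, Cauchy–Schwarz gives $\|y\|_*^2\le\|y\|_2^2+\|y\|_1^2/(8L)$.)

The distance between locations $p$ and $p'$, with edge sets $h$ and $h'$, is

$$d(p,p')=|h\triangle h'|+L^{-3/4}\|y(p)-y(p')\|_*. \tag{8}$$

In view of (7),

$$r_{\ell j}(p)\ne r_{\ell j}(p')\quad\Longrightarrow\quad d(p,p')\ge\tfrac12L^{-3/4}b_{\ell j}(p). \tag{9}$$

The entries of $y(p)$ are multiples of $\frac1{66}$. Hence $66DL^{3/4}d$ is the Manhattan distance between the integer vectors

$$\Big(66DL^{3/4}\,\mathbf 1_h,\ \ 66\sum_\zeta y_\zeta(p)\sigma_\zeta\Big).$$

The first block has $O(1)$ coordinates of size $O(D)$, and the second has $D$ coordinates of size $O(1)$. After a translation, write every coordinate in unary. This turns the points into 0–1 vectors of length $O(D)=O(\log n)$ and preserves their distances. The whole construction takes polynomial time. We continue to work with the normalization (8).

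A *fractional solution* gives nonnegative weights to the triangles so that each point is covered with total weight 1.

**Lemma 2.** *Suppose that $V$ has a closed subset $S$ with $|S|\ge k^2$, and put*

$$U=\tfrac34\Phi\,\big(1+4L^{-1/4}+16\rho_1/N\big).$$

*Then $\mathcal T(\Gamma)$ has a fractional solution with $s$-cost at most $U$ and $t$-cost at most $2U$. If $|S|=k^2$, there is a feasible solution with the same bounds.*

**Proof.** Consider an edge from a center $x$ to $x'=x+e_c$, and a location $p=(x,h,v_1,\dots,v_L)$ with all $v_\ell\in S$. Say that the edge *crosses slit $j$ at level $\ell$* if its two positions lie in the same copy of $O_j$, with $x$ on or below the slit and $x'$ above it. Put $v'_\ell=\beta_j(v_\ell)$ in that case, and $v'_\ell=v_\ell$ if no slit of level $\ell$ is crossed. Let

$$p'=(x',h\triangle\{xx'\},v'_1,\dots,v'_L).$$

Form a triangle with its point of class $c$ at $p'$ and its other two points at $p$. Give it weight $\lambda=(k^2/|S|)^L\le1$. If $x'$ is a boundary corner, use an extra point with the same vertex and edge set in place of $p'$.

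For each edge, the map $p\mapsto p'$ is a bijection between the locations over its ends that have all states in $S$. So each such location over a center is used with weight $2\lambda$ in every class. Each one over a corner off the boundary is used with weight $\lambda$ in every class. Each group of extra points is used with weight exactly $k^{2L}$. What remains at any location is the same in the three classes, and is covered by triangles of cost zero. If $|S|=k^2$, then $\lambda=1$ and all of this can be done integrally.

We claim that each entry of $y(p)-y(p')$ is at most 1 in absolute value. The functions $b_{\ell j}$ change by at most 1 along the edge, so it suffices to consider readings that change.

* The reading $r_{\ell0}$ changes only when a slit is crossed, and then $b_{\ell0}\le1$ at both ends.
* For $j\ge1$, the reading $r_{\ell j}$ does not change if both ends lie in copies of $O_j$, because $\pi'_j\circ\beta_j=\pi_j$. Otherwise $b_{\ell j}\le1$ at both ends.

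Thus $\|y(p)-y(p')\|_2\le2\sqrt L$, and (7) gives $d(p,p')\le1+4L^{-1/4}$.

At most $6N$ edges meet the boundary. For these, the distance to the extra point is at most $1+4\rho_1$. Each edge of $G$ carries triangles of total weight $W$. In each triangle, $s$ equals the distance just bounded and $t=2s$. Summation over the edges gives the result. □

## 3. Inapproximability of $T\Delta$ and $S\Delta$

For a triangle $\tau=(p_1,p_2,p_3)$ of $\mathcal T(\Gamma)$, let $w(\tau)=\frac12t(\tau)$ be its *weight*. Let $x^1,x^2,x^3$ be the vertices of its points, and $\bar x$ their mean. Denote by $m(\tau)$ the $3\times3$ matrix with rows $x^c-\bar x$. Its columns sum to zero.

For any matrix $M$, let $\mathrm{rg}(M)$ be the sum, over its columns, of the largest entry minus the smallest. We write $\|\cdot\|$ for the Euclidean norm of vectors and matrices, and $\mathbf 1$ for $(1,1,1)^\top$. The functions $w$ and $m$ are extended to sets of triangles by summation.

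**Lemma 3.** *Every triangle $\tau$ satisfies*

$$\|m(\tau)\|\le\mathrm{rg}(m(\tau))\le w(\tau),\qquad 2\operatorname{tr}m(\tau)\le\min\{\tfrac43w(\tau),\,w(\tau)+1\}. \tag{10}$$

*Every feasible solution $A$ satisfies $2\operatorname{tr}m(A)=\Phi$.*

**Proof.** The number $\mathrm{rg}(m(\tau))$ is half the Manhattan perimeter of $x^1,x^2,x^3$, so it is at most $w(\tau)$ by (6). A column with sum zero has norm at most its range, and entries at most $\frac23$ of its range. This proves all of (10) except the bound $w(\tau)+1$.

Consider the edges of $G$ that belong to some but not all of the three edge sets of $\tau$. By (8), there are at most $w(\tau)$ of them. They connect $x^1,x^2,x^3$, and so they contain three edge-disjoint paths from some vertex $x$ to these vertices. Put $z^c=x^c-x$ and $\nu=\sum_{c,i}z_i^c$. Then $\nu\le3$, and

$$w(\tau)\ge\sum_c\|z^c\|_1\ge2\sum_cz^c_c-\nu=2\operatorname{tr}m(\tau)-\tfrac13\nu\ge2\operatorname{tr}m(\tau)-1.$$

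For the last assertion, let $\varphi_c(x)=2x_c-\frac23(x_1+x_2+x_3)$. We have $2\operatorname{tr}m(\tau)=\sum_c\varphi_c(x^c)$. So $2\operatorname{tr}m(A)$ is a sum over all points of the instance. The ordinary points cancel, since $\varphi_1+\varphi_2+\varphi_3=0$. For the same reason, the extra points over a boundary corner contribute $\frac23NW$ for each zero coordinate of that corner. The total is $3(N+1)\cdot\frac23NW=\Phi$. □

Lemma 3 shows that $w(A)\ge\frac34\Phi$, which Lemma 2 nearly attains. The next lemma says that a trace larger than the weight requires transport in two independent directions.

**Lemma 4.** *For every $\delta>0$ there is $c_\delta>0$ with the following property. If a $3\times3$ matrix $M$ has zero column sums, $\mathrm{rg}(M)\le1$ and $2\operatorname{tr}M\ge1+\delta$, then*

$$\|M(a_1,a_2,0)^\top\|+\|M\mathbf 1\|\,\|a\|\ge c_\delta\|a\|\qquad\text{for all }a\in\mathbb R^2.$$

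**Proof.** These matrices form a compact set. It is therefore enough to show that the left-hand side is positive when $\|a\|=1$. Otherwise $M$ has two independent null vectors, one of them $\mathbf 1$. Then $M=gz^\top$ with $z_1+z_2+z_3=0$, and

$$2\operatorname{tr}M=2\sum_ig_iz_i\le(\max_ig_i-\min_ig_i)\|z\|_1=\mathrm{rg}(M)\le1,$$

a contradiction. □

We can now raise the bound $\frac34\Phi$ almost to $\Phi$ when $\Gamma$ has small value.

**Theorem 2.** *For every $\delta\in(0,\frac1{10})$ there are constants $R,L,N,k_0$, with $4L^{-1/4}+16\rho_1/N\le\delta$, such that the following holds. If $k\ge k_0$ and $\mathrm{val}(\Gamma)\le k^{-1/2}$, then every feasible solution $A$ of $\mathcal T(\Gamma)$ satisfies*

$$s(A)\ge\tfrac12t(A)>\frac{\Phi}{1+2\delta}.$$

**Proof.** The first inequality is (2). Suppose that $w(A)\le\Phi/(1+2\delta)$. We derive a contradiction in five steps.

*Step 1. Test functions and constants.* Put $\eta=\delta/400$, $q=\lceil1600/\delta\rceil$ and $O_*=(-1,2)^2$. All functions in this step are smooth and compactly supported in the sets indicated.

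The part of $[0,1]^2$ outside $O_0$ is compact and has area zero. So we can choose $f_0$ on $O_0$ and $f_*$ on $O_*$ such that

$$0\le f_0\le1,\qquad f_*\ge0,\qquad f_*\ge1-f_0\ \text{ on }[0,1]^2,\qquad\textstyle\int f_*\le\eta.$$

Then $\int f_0\ge\frac12$; let $\hat f_0=f_0/\int f_0$. For $j=1,\dots,5$, choose functions $f_j^-$ and $f_j^+$ of integral 1 on the open lower and upper halves of $O_j$. The following functions have integral zero:

$$f_*-\big(\textstyle\int f_*\big)\hat f_0\ \text{ on }O_*,\qquad f_j^\pm-\hat f_0\ \text{ on }O_0,\qquad f_j^+-f_j^-\ \text{ on }O_j. \tag{12}$$

On a connected open subset of the plane, a smooth compactly supported function of integral zero can be written as $\partial_1\chi_1+\partial_2\chi_2$, with $\chi_1,\chi_2$ smooth and compactly supported in that set (see Bott and Tu, 1982). Fix such a representation for each function in (12).

Choose $\theta\in(0,1)$ so that the support of each of these finitely many functions is at distance at least $3\theta$, in the maximum norm, from the complement of the set on which it was chosen. Below, $C$ and the constants in $O(\cdot)$ depend only on $\delta$, through the choices made so far. In particular, they do not depend on $R,L,N$ or $\Gamma$. We require $R\ge q/\theta$ and $L^{3/4}\ge R$, and complete the choice of constants in Step 5.

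*Step 2. A sequence of partitions.* Let $A^*$ be the set of triangles of $A$ with weight at least 1. By (6), any other triangle has its three points over one vertex, and its matrix is zero. Lemma 3 therefore gives

$$2\operatorname{tr}m(A^*)=\Phi,\qquad\tfrac34\Phi\le w(A^*)\le\Phi/(1+2\delta). \tag{13}$$

Probabilities will refer to a triangle of $A^*$ drawn proportionally to its weight. The position, readings and address of a triangle will mean those of its first point.

For $\ell=0,\dots,L$, divide the plane into half-open squares of side $q\rho_{\ell+1}$, using one common integer origin for all $\ell$. These grids are nested. Let $Q_\ell(p)$ be the square of the $\ell$th grid that contains the position of $p$.

A tile of level $\ell$ is *inner* if the $3\times3$ block of tiles around it lies in a single square of grid $\ell-1$. For a uniformly random origin modulo $q\rho_1$, a given position is in a non-inner tile of level $\ell$ with probability at most $8/q$. We can thus fix the origin so that

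$$\frac1L\sum_{\ell=1}^L\Pr[\tau\text{ is in a non-inner tile of level }\ell]\le\frac8q. \tag{14}$$

The *$\ell$-address* of a location $p$ consists of $Q_\ell(p)$, together with all readings $r_{ij}(p)$, $1\le i\le\ell$, for which $b_{ij}\ge\theta\rho_i$ throughout $Q_i(p)$. It determines the $(\ell-1)$-address.

Put $\lambda_\ell=\frac12\theta L^{-3/4}\rho_\ell$, and call $\tau$ *$\ell$-short* if $w(\tau)<\lambda_\ell$. Note that $\lambda_0>\dots>\lambda_L\ge q/2\ge1/\delta$. From (2) and (9) we obtain:

$(*)$ If $\tau$ is $\ell$-short, $1\le i\le\ell$, and $b_{ij}\ge\theta\rho_i$ at one of its points, then its three points have the same reading $r_{ij}$.

Define a partition $\mathcal P_\ell$ of $A^*$ as follows. The $\ell$-short triangles are grouped according to their $\ell$-address. Every other triangle forms a block by itself. Then $\mathcal P_\ell$ refines $\mathcal P_{\ell-1}$. Let $B_\ell(\tau)$ be the block containing $\tau$, and put

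$$M(B)=m(B)/w(B),\qquad M_\ell(\tau)=M(B_\ell(\tau)).$$

The sequence $M_0,\dots,M_L$ is a martingale, and $\|M_\ell\|\le\mathrm{rg}(M_\ell)\le1$ by (10). Its increments are orthogonal, so Cauchy–Schwarz gives

$$\frac1L\sum_{\ell=1}^L\mathbb E\|M_\ell-M_{\ell-1}\|\le L^{-1/2}. \tag{15}$$

Let $A^+$ be the set of $\tau\in A^*$ with $2\operatorname{tr}M_\ell(\tau)>1+\delta$ for all $\ell=0,\dots,L$. The martingale $2\operatorname{tr}M_\ell$ is at most $\frac43$, and has mean at least $1+2\delta$ by (13). Stop it when it first takes a value at most $1+\delta$. This gives $1+2\delta\le\frac43\Pr[A^+]+(1+\delta)(1-\Pr[A^+])$, whence

$$\Pr[A^+]\ge3\delta. \tag{16}$$

Every $\tau\in A^+$ is $\ell$-short for all $\ell$. Otherwise it would form a block by itself, and (10) would give $2\operatorname{tr}M_\ell(\tau)\le1+1/w(\tau)\le1+\delta$.

*Step 3. Balance within a block.* Fix a level $\ell\ge1$, and write $\rho=\rho_\ell$. Fix a block $B\in\mathcal P_{\ell-1}$ of $(\ell-1)$-short triangles with $2\operatorname{tr}M(B)>1+\delta$, and let $Q$ be the square in its address.

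Let $n(B)$ count the points with the $(\ell-1)$-address of $B$ that are extra points or belong to a triangle of $A$ that is not $\ell$-short. Put

$$\mathrm{err}(B)=\sum_{B'\in\mathcal P_\ell,\ B'\subseteq B}w(B')\|M(B')-M(B)\|+\frac{w(B)}R+\rho\,n(B).$$

Fix an inner tile $T\subseteq Q$ of level $\ell$. Let $\xi$ denote position in the coordinates that make $T$ the unit square. It is convenient to introduce a reading $r_{\ell*}$ which is the same for all locations. For $j\in\{*,0,\dots,5\}$ and a value $z$ of $r_{\ell j}$, put

$$\langle f\rangle_{jz}=\sum w(\tau)f(\xi(\tau)),$$

where the sum is over the $\ell$-short triangles $\tau\in B$ with $r_{\ell j}(\tau)=z$. We claim that every function $f$ listed in (12), with its set $O_j$, satisfies

$$\sum_z|\langle f\rangle_{jz}|\le C\,\mathrm{err}(B). \tag{17}$$

Write $f=\partial_1\chi_1+\partial_2\chi_2$ as in Step 1. Let $(\chi,\chi')$ be one of the pairs $(\chi_i,0)$ or $(0,\partial_{i'}\chi_i)$. Denote the union of the supports of $\chi$ and $\chi'$ by $X$. For a vertex $x$ with position $\xi$, define

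$$\Psi(x)=\rho\chi(\xi)+(x_1+x_2+x_3-N+1)\chi'(\xi),\qquad F=(\partial_1\chi,\partial_2\chi,0)^\top+\chi'\mathbf 1.$$

The factor multiplying $\chi'$ in $\Psi$ is 0 or 1. So $\Psi=O(\rho)$, and Taylor's formula gives

$$\Psi(x')-\Psi(x)=(x'-x)^\top F(\xi)+O(\|x'-x\|_1^2/\rho) \tag{18}$$

for any two vertices $x,x'$.

Let $\psi_z(p)=\Psi(x)$ if the location $p$, with vertex $x$, has the $(\ell-1)$-address of $B$ and $r_{\ell j}(p)=z$. Let $\psi_z(p)=0$ otherwise. Put $g_c=e_c-\frac13\mathbf 1$. Every point is in exactly one triangle, and $g_1+g_2+g_3=0$. Therefore

$$\sum_{\tau\in A}\sum_{c=1}^3\psi_z(p_c)\,g_c=\sum_{p\text{ extra}}\psi_z(p)\,g_{\mathrm{class}(p)}. \tag{19}$$

The extra points, and the triangles that are not $\ell$-short, contribute terms of total norm $O(\rho\,n(B))$ to these equations, summed over all $z$.

Now let $\tau$ be $\ell$-short. If none of its three positions is in $X$, it contributes nothing, and $F(\xi(\tau))=0$. Otherwise all three positions are within $\lambda_\ell\le\theta\rho$ of $X$. They lie in $Q$, since $T$ is inner. By $(*)$, the three points have the same $(\ell-1)$-address and the same reading $r_{\ell j}$.

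If $w(\tau)<1$, the three points also have the same vertex, and the contribution is zero. If $w(\tau)\ge1$, the triangle contributes only when $\tau\in B$ and $r_{\ell j}(\tau)=z$. By (18), it then contributes

$$m(\tau)F(\xi(\tau))+O(w(\tau)^2/\rho).$$

Here $w(\tau)/\rho\le L^{-3/4}\le1/R$. Consequently

$$\sum_z\Big\|\sum m(\tau)F(\xi(\tau))\Big\|\le C\big(w(B)/R+\rho\,n(B)\big), \tag{20}$$

where the inner sum has the same range as in $\langle\cdot\rangle_{jz}$.

Next, consider a block $B'\subseteq B$ of $\mathcal P_\ell$ consisting of $\ell$-short triangles. Its square has side $q\rho/R\le\theta\rho$. If this square misses $X$, then $F$ vanishes on it. If it meets $X$ and $j\ne*$, then $b_{\ell j}\ge2\theta\rho$ throughout the square, so $r_{\ell j}$ is constant on $B'$. For $j=*$, the reading is constant anyway. Moreover, $F$ varies by $O(1/R)$ over the square. Since $m(B')=w(B')M(B')$, we get

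$$\sum_{\tau\in B'}m(\tau)F(\xi(\tau))=M(B)\sum_{\tau\in B'}w(\tau)F(\xi(\tau))+O\Big(w(B')\|M(B')-M(B)\|+\frac{w(B')}R\Big).$$

Together with (20), this yields

$$\sum_z\|M(B)\langle F\rangle_{jz}\|\le C\,\mathrm{err}(B). \tag{21}$$

Put $a_z=\langle\nabla\chi_i\rangle_{jz}\in\mathbb R^2$. For the pair $(\chi_i,0)$, inequality (21) bounds $\sum_z\|M(B)(a_z,0)^\top\|$. For the pairs $(0,\partial_1\chi_i)$ and $(0,\partial_2\chi_i)$, it bounds $\sum_z\|M(B)\mathbf 1\|\,\|a_z\|$. Lemma 4 now gives $\sum_z\|a_z\|\le C\,\mathrm{err}(B)$ for $i=1,2$. This proves (17).

*Step 4. Most blocks split into small parts.* Call level $\ell$ *slow* for $\tau$ if

$$w(B_\ell(\tau))>k^{-41/20}\,w(B_{\ell-1}(\tau)).$$

Keep $\ell$, $B$ and $T$ as in Step 3. Let $Y$ be the set of states $v$ such that the $\ell$-short triangles of $B$ with $r_{\ell0}=v$ have total weight more than $k^{-41/20}w(B)$. Then $|Y|\le k^{41/20}$. Let $w_T$ be the weight of the $\ell$-short triangles of $B$ positioned in $T$. Define a weighting by $\mu(v)=\langle f_0\rangle_{0v}$, so that $\mu(V)\le w_T$.

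On the support of $f_j^-$ we have $r_{\ell j}=\pi_j(r_{\ell0})$. On the support of $f_j^+$ we have $r_{\ell j}=\pi_j'(r_{\ell0})$. Thus (17), applied to $f_j^\pm-\hat f_0$, gives

$$\sum_z\Big|\langle f_j^-\rangle_{jz}-\frac{\pi_j\mu(z)}{\int f_0}\Big|+\sum_z\Big|\langle f_j^+\rangle_{jz}-\frac{\pi'_j\mu(z)}{\int f_0}\Big|\le C\,\mathrm{err}(B).$$

Applying (17) also to $f_j^+-f_j^-$, we find $\mathrm{imb}(\mu)\le C\,\mathrm{err}(B)$. By Lemma 1,

$$\mu(Y)\le6k^{-1/20}w_T+C\,\mathrm{err}(B). \tag{22}$$

For the first function in (12), the reading has only one value. Omitting the subscripts, (17) gives

$$\langle f_*\rangle\le2\eta\,w_T+C\,\mathrm{err}(B). \tag{23}$$

Suppose that $\tau\in B$ is $\ell$-short and $f_0(\xi(\tau))>0$. Then $b_{\ell0}\ge2\theta\rho$ on its square, so $r_{\ell0}(\tau)$ is part of its $\ell$-address. If level $\ell$ is slow for $\tau$, it follows that $r_{\ell0}(\tau)\in Y$.

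Now $1\le f_0+f_*$ on $T$. Hence the $\ell$-short triangles of $B$ that are positioned in $T$, and for which $\ell$ is slow, weigh at most $\mu(Y)+\langle f_*\rangle$. Sum (22) and (23) over the at most $q^2$ inner tiles of $Q$, and over all blocks $B$ as in Step 3. These blocks cover $A^+$. With (14), we obtain

$$\frac1L\sum_{\ell=1}^L\Pr[\tau\in A^+\text{ and }\ell\text{ is slow}]\le\frac8q+2\eta+6k^{-1/20}+\frac{C}{L\,w(A^*)}\sum_\ell\sum_B\mathrm{err}(B). \tag{24}$$

*Step 5. Conclusion.* At a given level, different blocks $B$ have different addresses. So $\sum_Bn(B)$ is at most $6NW$ plus three times the number of triangles with $w(\tau)\ge\lambda_\ell$. The $\lambda_\ell$ decrease geometrically, and thus every triangle satisfies

$$\sum_{\ell:\ \lambda_\ell\le w(\tau)}\rho_\ell\le\frac{4L^{3/4}}\theta\,w(\tau).$$

Using also (13) and (15), we conclude that

$$\frac1{L\,w(A^*)}\sum_\ell\sum_B\mathrm{err}(B)\le L^{-1/2}+\frac1R+\frac{12}{\theta L^{1/4}}+\frac{4\rho_1}N.$$

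Choose first $R$, then $L$, then $N$, so large that the last term of (24) is at most $\delta/100$ and $4L^{-1/4}+16\rho_1/N\le\delta$. Choose $k_0$ so that $6k_0^{-1/20}\le\delta/100$. The right-hand side of (24) is then at most $3\delta/100$.

By (16), some $\tau\in A^+$ has at most $L/100$ slow levels. For this triangle,

$$1\le w(B_L(\tau))\le k^{-\frac{41}{20}\cdot\frac{99}{100}L}\,w(A^*)\le k^{-2.02L}\,\Phi=2N(N+1)\kappa\,k^{-0.02L}.$$

The numbers $N$, $\kappa$ and $L$ do not depend on $k$. So this is impossible once $k_0$ is large enough. □

Our main result follows.

**Theorem 3.** *Assume ETH, and let $\epsilon>0$. No polynomial-time algorithm for $T\Delta$, or for $S\Delta$, always returns a solution of cost at most $(\frac43-\epsilon)$ times the optimum. This remains true when the points are 0–1 vectors, not necessarily distinct, with $O(\log n)$ coordinates, and $d$ is the Manhattan distance. The implied constant depends only on $\epsilon$.*

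**Proof.** Choose $\delta\in(0,\frac1{10})$ with

$$\frac4{3(1+\delta)(1+2\delta)}>\frac43-\epsilon, \tag{25}$$

and take the constants of Theorem 2. Given $\Gamma$ with $k\ge k_0$, construct $\mathcal T(\Gamma)$.

If $\mathrm{val}(\Gamma)=1$, Lemma 2 provides a feasible solution in which both $s$ and $\frac12t$ are at most $\frac34(1+\delta)\Phi$. If $\mathrm{val}(\Gamma)\le k^{-1/2}$, Theorem 2 shows that both exceed $\Phi/(1+2\delta)$ in every feasible solution. By (25), an algorithm with ratio $\frac43-\epsilon$ for either problem would tell the two cases apart. This contradicts Theorem 1. □

Thus, under ETH, heuristic $H$ has the best constant ratio attainable in polynomial time. This holds for arbitrary distances, and already for Manhattan distances.

The reduction is deterministic and polynomial, and ETH is used only through Theorem 1. We do not know whether the assumption $\mathrm P\ne\mathrm{NP}$ suffices. Theorem 3 makes no claim about Euclidean distances, or about spaces of fixed dimension.

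## 4. The Lagrangean bound

Let $\mathrm{LP}$ be the least cost of a fractional solution, and $\mathrm{OPT}$ the least cost of a feasible solution. The bound $\mathrm{LB}$ of Frieze and Yadegar (1981) is obtained by dualizing the constraints of one class. What remains is a two-dimensional assignment problem, so $\mathrm{LB}\le\mathrm{LP}$, with equality for the best multipliers (Geoffrion, 1974).

In the Euclidean experiments of Crama and Spieksma, the heuristic value exceeded $\mathrm{LB}$ by less than 4%. For Manhattan distances in high dimension, even the optimum can exceed it by nearly one third. No complexity assumption is needed here.

**Theorem 4.** *Every instance of $T\Delta$ or $S\Delta$ satisfies $\mathrm{OPT}\le\frac43\mathrm{LP}$. For every $\epsilon>0$, there is an instance on 0–1 vectors, not necessarily distinct, with the Manhattan distance, for which $\mathrm{OPT}>(\frac43-\epsilon)\mathrm{LP}$ in both problems.*

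**Proof.** The upper bound is the argument of Crama and Spieksma. Take a minimum-length perfect matching between each two classes, and let $\Lambda$ be the sum of the three lengths. The two shortest of these matchings share a class. Together they define a feasible solution with $s\le\frac23\Lambda$ and $t\le\frac43\Lambda$.

On the other hand, a fractional solution induces a doubly stochastic matrix on each pair of classes. So its $t$-cost is at least $\Lambda$ and, by (2), its $s$-cost is at least $\frac12\Lambda$.

For the example, choose $\delta$ as in (25), take the constants of Theorem 2, and fix $k\ge\max\{k_0,4\}$. Let $\Sigma$ be the vector space over $\mathrm{GF}(2)$ with one basis vector $e_{\{u,u'\}}$ for each pair of distinct variables. Allow the labels $(a,a')$ on $(u,u')$ exactly when $a+a'=e_{\{u,u'\}}$.

The constraints satisfied by a labeling contain no cycle, since distinct basis vectors cannot sum to zero. Hence $\mathrm{val}(\Gamma)\le2/k\le k^{-1/2}$. By Theorem 2, every feasible solution of $\mathcal T(\Gamma)$ has $s\ge\frac12t>\Phi/(1+2\delta)$.

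Every triple $(u,a,u')$ extends to exactly one state. It follows that $V$ itself is closed, and $|V|\ge k^2$. By Lemma 2, there is a fractional solution in which $s$ and $\frac12t$ are at most $\frac34(1+\delta)\Phi$. Inequality (25) completes the proof. □
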